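\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PSD}{\mathrm{PSD}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}

\title{The Polynomial Stein Discrepancy Can Miss Moment Errors\\ at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct targets for which the polynomial Stein discrepancy (PSD) fails at all orders at once. The PSD of order $r$ applies the second-order Langevin--Stein operator to polynomials of degree at most $r$. For a Gaussian target it vanishes exactly when the first $r$ moments are correct, and one might expect that other light-tailed targets only need a larger $r$. This is false even when the log-density is a polynomial. For every $d\ge3$ and every $m$, we give a target on $\R^d$ with polynomial log-density and the following property. Any distribution with a density and finite moments of all orders can be changed by an arbitrarily small amount in total variation, keeping its first $m$ moments, so that its PSD is zero for every $r$. The target has lighter tails than a Gaussian and can be taken arbitrarily close to any Gaussian. The main step is to prove, in a strong form, that its Langevin diffusion has no polynomial Lyapunov function. Conversely, for polynomial log-densities, the orders jointly identify the target if $d=1$, if the target is log-concave, or if the sampling distribution has an exponential moment.
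\end{abstract}

\section{Introduction}\label{intro}

A measure of sample quality is useful to the extent that a small value says something about the expectations one wants to estimate. Stein discrepancies \citep{gm15} compare a sampling distribution $Q$ with a target $P$ through the score of $P$ alone. The kernel Stein discrepancy \citep{chw16,liu16} controls weak convergence under conditions on the kernel and the target \citep{gm17}, and it can be modified to control moments \citep{kan22}. Its cost is quadratic in the sample size.

The polynomial Stein discrepancy (PSD) of \citet{psd} has linear cost. Their Proposition~1 states that, for Gaussian $P$, the PSD of order $r$ is zero precisely when $P$ and $Q$ share their moments up to order $r$. They appeal to the Bernstein--von Mises limit to motivate its use on posteriors. Their Rosenbrock example shows that, for a non-Gaussian target, a fixed order checks relations between moments instead of the moments themselves. They identify targets without finite moments as the main weakness of the method and leave its convergence properties for future work.

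The weakest natural extension of their proposition would say that, for a light-tailed target, the mean of $Q$ is correct whenever the PSDs of \emph{all} orders vanish. The case of a polynomial log-density looks especially favourable. Every Stein identity is then a linear equation in finitely many moments, just as for a Gaussian. The same equations underlie semidefinite bounds on stationary averages of diffusions \citep{kun16}, and hierarchies of this kind converge on compact state spaces \citep{kor18}.

The negative results that we know of do not decide this question. \citet{smo26} shows that finitely many expectation checks cannot certify convergence, by moving $Q$ in a direction that the checks do not see. This neither treats all orders together nor produces an error in a specified moment. \citet{ngu26} study a first-order variant of the PSD and the loss of signal-to-noise ratio at high orders, which concerns variance and not identification. \citet{azm21,azm22} give higher-order Stein operators for the one-dimensional Gaussian that do not characterise it. There the operator is at fault, whereas the Langevin--Stein operator does characterise $P$ on compactly supported test functions. Closest in technique is the globally stable polynomial vector field of \citet{ahm11}, which has no polynomial Lyapunov function. That system is deterministic and is not a gradient flow. Along a deterministic gradient flow, the potential itself always decreases.

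We show that even the weakest extension fails. In every dimension $d\ge3$ there are targets with polynomial log-density, arbitrarily close to a Gaussian, for which the vanishing of every PSD is compatible with every mean and every positive-definite covariance matrix. The same holds for any fixed number of moments. This is not an instance of the indeterminate moment problem, since our targets are determined by their moments. The cause is that adding noise to a polynomial gradient flow can destroy every polynomial Lyapunov function.

Section~\ref{background} fixes notation. Section~\ref{main} states the construction, its consequences for testing and for moments, and conditions that rule the failure out. Section~\ref{examples} gives examples and Section~\ref{conclusion} discusses limitations. The longer proofs are in the appendices.

\section{Background}\label{background}

Throughout, $P$ has density $p\propto e^{-U}$ on $\R^d$, where $U$ is smooth and $\nabla U$ grows at most polynomially. We write $\mathcal{G}_r$ for the polynomials of degree at most $r$, $e_1,\dots,e_d$ for the standard basis, and $w_k(x)=(1+\|x\|)^k$.

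\subsection{Polynomial Stein Discrepancy}

The second-order Langevin--Stein operator is
\[
\A g=\Delta g-\nabla U\cdot\nabla g .
\]
It generates the diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$. Let $\tau(x)$ be the vector with entries $\A x^\beta$, $1\le|\beta|\le r$. The discrepancy of \citet{psd} is
\[
\PSD_r(Q,P)=\|\E_Q[\tau(X)]\| .
\]
We study the common zero set of these discrepancies,
\[
\Z(P)=\{Q:\ Q\text{ has finite moments of all orders and }\PSD_r(Q,P)=0\text{ for all }r\}.
\]
Membership means that $\E_Q[\A g]=0$ for every polynomial $g$. The set $\Z(P)$ is convex. Its members also have zero discrepancy if the entries of $\tau$ are reweighted or the interaction terms are dropped.

\subsection{Goodness-of-Fit Testing}\label{tests}

Given independent $x^{(1)},\dots,x^{(n)}\sim Q$, put $\tau_i=\tau(x^{(i)})$. We consider the two level-$\alpha$ tests used in the experiments of \citet{psd}, with exact conditional quantiles. The \emph{bootstrap test} compares $\|n^{-1/2}\sum_i\tau_i\|^2$ with the $1-\alpha$ quantile of $\|n^{-1/2}\sum_is_i\tau_i\|^2$, where the $s_i$ are independent random signs. The \emph{asymptotic test} compares $(n-1)^{-1}\sum_{i\ne j}\tau_i\cdot\tau_j$ with the $1-\alpha$ quantile of $\|\hat Z\|^2-\tr\hat\Sigma$. Here $\hat\Sigma$ is the sample covariance of the $\tau_i$ and $\hat Z\sim\mathcal N(0,\hat\Sigma)$.

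\section{Failure at Every Order}\label{main}

\subsection{Formulation}

Fix $d\ge3$ and an even integer $m\ge8$. Define
\begin{gather*}
H=x_1^2-x_2^2-2x_1x_2x_3,\qquad K=\prod_{i=1}^m(x_3-ix_1),\qquad F=HK,\qquad B=(x_1+x_2+x_3)^2,\\
W(u,b)=\int_0^us(s-1)(s-b)\,ds=\frac{u^4}4-\frac{(b+1)u^3}3+\frac{bu^2}2 .
\end{gather*}
The polynomial $F$ has degree $D=m+3$. Its leading form $F_*=-2x_1x_2x_3K$ vanishes on $D$ distinct hyperplanes, which we call \emph{walls}:
\[
\{x_1=0\},\qquad\{x_2=0\},\qquad\{x_3=ix_1\}\quad(i=0,\dots,m).
\]
In each wall $\Pi$ we mark a vector $\theta_\Pi$, namely $e_3$ in the first two walls and $e_2$ in the others.

For a positive-definite quadratic form $\omega$, let $M_\Pi$ be the symmetric operator on $\Pi$ with $\omega(x)=x\cdot M_\Pi x$ for $x\in\Pi$. Call $\omega$ \emph{admissible} if, for every wall $\Pi$, no nonzero homogeneous polynomial on $\Pi$ vanishes on the curve $\{e^{-tM_\Pi}\theta_\Pi:t\ge0\}$.

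\begin{lemma}\label{lem:adm}
Almost every positive-definite $\omega$ is admissible. For $d=3$, the form $\omega=\|x\|^2+B$ is admissible.
\end{lemma}

\begin{proof}
Use an eigenbasis of $M_\Pi$, with eigenvalue vector $\lambda$. On the curve, $\sum_{|\beta|=a}c_\beta x^\beta$ equals $\sum c_\beta\theta_\Pi^\beta e^{-t\beta\cdot\lambda}$. It therefore suffices that $\theta_\Pi$ has no zero coordinate and that, for each $a$, the numbers $\beta\cdot\lambda$ with $|\beta|=a$ are distinct.

Outside countably many proper algebraic sets of symmetric operators, $\theta_\Pi$ is a cyclic vector and the eigenvalues are rationally independent. The map $\omega\mapsto M_\Pi$ is linear and onto the symmetric operators when extended to all quadratic forms. This proves the first claim.

For the second, $M_\Pi=I+yy^\top$, where $y$ is the projection of $(1,1,1)$ onto the plane $\Pi$. We have $y\cdot\theta_\Pi=1$, so the two eigenvalues are distinct. Also $y$ is not parallel to $\theta_\Pi$, since $\Pi$ contains a vector orthogonal to $\theta_\Pi$ with nonzero coordinate sum, namely $e_2$, $e_1$ or $(1,0,i)$. Both conditions follow.
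\end{proof}

Fix an admissible $\omega$. Our potentials are
\begin{equation}\label{eq:U}
U=U_0+\varepsilon\Phi,\qquad\Phi=\omega^{m/2+1}+W(F,B),
\end{equation}
where $\varepsilon>0$ and $U_0$ is any polynomial of degree at most $m+1$. The critical values of $W(\cdot,b)$ are $0$, $(2b-1)/12$ and $b^3(2-b)/12$, so $W(F,B)\ge-(1+B^4)/12$. Since $m+2>8$, it follows that $\Phi$ is bounded below and that $U\ge c\|x\|^{m+2}-C$ for some $c>0$. Thus $P$ is well defined, has lighter tails than any Gaussian, and belongs to $\Z(P)$.

\begin{theorem}\label{thm:main}
Let $d\ge3$, let $m\ge8$ be even, and let $P$ have the potential \eqref{eq:U}. Let $Q_0$ be any distribution with a density and finite moments of all orders, and let $\delta\in(0,1)$. There are $\eta\in(0,\delta]$ and a distribution $Q_1$ with a smooth density such that $Q=(1-\eta)Q_0+\eta Q_1$ has the following properties.
\begin{enumerate}
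\item $Q$ has finite moments of all orders and $\PSD_r(Q,P)=0$ for every $r$.
\item $Q$ and $Q_0$ have the same moments up to order $m$.
\end{enumerate}
\end{theorem}

The target depends on neither $r$ nor $Q_0$. The theorem follows at once from the next two propositions. For an integer $m\ge1$, consider the following condition on $U$.
\begin{quote}
$(\mathrm R_m)$\quad There are integers $0=r_m<r_{m+1}<\cdots$ such that, for every integer $k\ge m$, every polynomial $g$ with $\sup_x\A g(x)/w_k(x)<\infty$ belongs to $\mathcal G_{r_k}$.
\end{quote}
The case $k=m$ implies that $\A g$ is unbounded above for every nonconstant polynomial $g$. In particular, the diffusion has no polynomial Lyapunov function. The cases $k>m$ are what allow one distribution to defeat all orders together.

\begin{proposition}\label{prop:dual}
In any dimension, $(\mathrm R_m)$ implies the conclusion of Theorem~\ref{thm:main}.
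\end{proposition}

\begin{proposition}\label{prop:rigid}
The potential \eqref{eq:U} satisfies $(\mathrm R_m)$ with $r_k=(4m+12)(k-m)$.
\end{proposition}

Proposition~\ref{prop:dual} is proved in Appendix~\ref{app:dual}. It combines the usual separation argument for moment problems \citep{kem68} with successive corrections by distant mass. The corrections follow the pattern of Borel's lemma and of the theorem of \citet{boa39} on signed measures.

Proposition~\ref{prop:rigid} is the main step and is proved in Appendix~\ref{app:rigid}. The idea is as follows. The potential has narrow valleys along $\{F=0\}$ and $\{F=B\}$, which approach the walls at large scales. If $\A g$ is not large, then $\nabla g$ must be almost tangent to these valleys. The surface $\{H=0\}$ has two sheets that cross at right angles along the $x_3$-axis and rotate about it. Tangency to both sheets forces the leading part of $g$ to vanish on that axis, by the mechanism behind Dupin's theorem on triply orthogonal surfaces. The drift due to $\omega$ then spreads this zero over all the walls. One valley alone would still allow high powers of $F$, and the second valley excludes them.

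\subsection{Goodness-of-Fit Test}

\begin{corollary}\label{cor:test}
Let $P$ and $Q$ be as in Theorem~\ref{thm:main}. For every fixed $r\ge1$ and $\alpha\in(0,1)$, the rejection probability of each test in Section~\ref{tests}, on independent samples from $Q$, tends to $\alpha$ as $n\to\infty$.
\end{corollary}

\begin{proof}
Under $Q$, the vector $\tau(X)$ has mean zero and a finite covariance $\Sigma_Q$. This matrix is nonzero because $Q$ has a density and $\nabla U$ is a nonzero polynomial map. Let $Z\sim\mathcal N(0,\Sigma_Q)$. The two statistics converge in law to $\|Z\|^2$ and $\|Z\|^2-\tr\Sigma_Q$. Almost surely, the two conditional reference laws have the same respective limits, by the Lindeberg theorem and because $\hat\Sigma\to\Sigma_Q$. The distribution function of $\|Z\|^2$ is continuous and strictly increasing on $[0,\infty)$. The quantiles therefore converge, and the claim follows.
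\end{proof}

\subsection{Convergence of Moments}

The failure occurs arbitrarily close to the Gaussian case, and it persists along sequences with a Bernstein--von Mises limit.

\begin{corollary}\label{cor:bvm}
Let $d\ge3$.
\begin{enumerate}
\item Every distribution $P_0$ on $\R^d$ with polynomial log-density is a total variation limit of targets of the form \eqref{eq:U}. If $P_0$ has finite moments of all orders, the moments converge too.
\item Let $\ell(y)=\|y\|^2/2+\varepsilon\Phi(y)$ with $\varepsilon>0$ fixed and small enough. Let $P_N$ be the law of $\sqrt N\,Y$, where $Y$ has density proportional to $e^{-N\ell}$. Then $P_N\to\mathcal N(0,I_d)$ in total variation and in every moment. Yet, for any $\mu$ and any positive-definite $\Sigma$, there are $Q_N\in\Z(P_N)$ with mean $\mu$ and covariance $\Sigma$ such that $Q_N\to\mathcal N(\mu,\Sigma)$ in total variation.
\end{enumerate}
\end{corollary}

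\begin{proof}
For the first part, take $U_0$ to be the potential of $P_0$, take $m$ large and let $\varepsilon\to0$. Dominated convergence applies because $\Phi$ is bounded below.

For the second, $\Phi(y)=O(\|y\|^{m+2})$ near zero. Hence $\ell(y)\ge\|y\|^2/4$ everywhere for small $\varepsilon$, and $N\ell(x/\sqrt N)\to\|x\|^2/2$. Dominated convergence gives the limit of $P_N$. Each $N\ell$ has the form \eqref{eq:U}. A dilation preserves polynomials and multiplies $\A$ by a constant, so the conclusion of Theorem~\ref{thm:main} holds for $P_N$. Apply it with $Q_0=\mathcal N(\mu,\Sigma)$ and $\delta=1/(N+1)$.
\end{proof}

\citet{psd} show that the power against moment errors tends to one when the target equals its Gaussian limit. Corollary~\ref{cor:bvm} does not contradict this, but it shows that the order of limits matters. For each finite $N$, the proof of Corollary~\ref{cor:test} shows that the power against $Q_N$ tends to $\alpha$.

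The next result shows which features of the example cannot be avoided. Its proof, in Appendix~\ref{app:positive}, uses standard arguments.

\begin{proposition}\label{prop:positive}
Let $U$ be as in Section~\ref{background} and let $Q\in\Z(P)$. Then $Q=P$ under either of the following conditions.
\begin{enumerate}
\item $\E_Q[e^{c\|X\|}]<\infty$ for some $c>0$.
\item $x\cdot\nabla U(x)\ge c\|x\|-C$ for some $c,C>0$ and all $x$. This holds if $U$ is convex, or if $d=1$ and $U$ is a polynomial.
\end{enumerate}
\end{proposition}

\section{Examples}\label{examples}

\subsection{An Explicit Target}

Take $d=3$, $m=8$ and
\[
U=\tfrac12\|x\|^2+\varepsilon\Big\{(\|x\|^2+B)^5+\tfrac14F^4-\tfrac13(B+1)F^3+\tfrac12BF^2\Big\}.
\]
For $\varepsilon=0$, the equation $\PSD_2=0$ forces mean zero and identity covariance. For every $\varepsilon>0$, the potential has degree $44$, and every mean and positive-definite covariance occur in $\Z(P)$.

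In particular, we can give $Q$ identity covariance and an arbitrary mean. Centring and whitening by the moments of $Q$ is then a rigid motion, which preserves both $\A$ and the space of polynomials. The transformed PSD is therefore also zero at every order.

\subsection{Semidefinite Bounds on Stationary Averages}

For a polynomial $\pi$, one can bound $\E_P[\pi]$ by optimising over moment sequences that satisfy finitely many equations $\E[\A x^\beta]=0$ and have positive semidefinite moment matrices \citep{kun16}. The moments of every $Q\in\Z(P)$ are feasible at every level. For the targets \eqref{eq:U}, taking $Q_0$ to be a narrow Gaussian in Theorem~\ref{thm:main} gives
\[
\inf_{Q\in\Z(P)}\E_Q[\pi]=\inf_x\pi(x),\qquad\sup_{Q\in\Z(P)}\E_Q[\pi]=\sup_x\pi(x)\qquad(\pi\in\mathcal G_m).
\]
So, without further constraints, the bounds on each coordinate of the mean are $-\infty$ and $+\infty$ at every level. This happens although the diffusion is reversible and has additive noise.

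\subsection{Oscillating Targets}

If the log-density may oscillate, Proposition~\ref{prop:dual} gives much simpler examples, in every dimension. Let $m\ge1$, $\varepsilon>0$ and
\[
U(x)=\tfrac12\|x\|^2+\varepsilon\sum_{i=1}^d\sin(x_i^{m+2}).
\]
Let $g$ have degree $a\ge1$ and leading form $h$. Choose $\theta$ with nonzero coordinates and $\nabla h(\theta)\ne0$. As $R\to\infty$, there are points $x_R$ with $x_R/R\to\theta$ at which each $\cos(x_i^{m+2})$ takes a prescribed value $\pm1$. For a suitable choice of signs,
\[
R^{-(a+m)}\A g(x_R)\to\varepsilon(m+2)\sum_i|\theta_i^{m+1}\partial_ih(\theta)|>0 .
\]
Hence $(\mathrm R_m)$ holds with $r_k=k-m$. A polynomial score changes sign only finitely often along a line, so this mechanism is not available for Theorem~\ref{thm:main}.

\section{Conclusion}\label{conclusion}

In dimension three and above, light tails, a polynomial log-density and closeness to a Gaussian in total variation do not together allow the PSD to control even the mean. Raising the order does not help. An extension of the Gaussian guarantee needs a further assumption, such as a drift condition on $P$ or a tail condition on $Q$.

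Our result has three limitations. First, it concerns identification in the worst case. The correcting mass is obtained by a separation argument, and we do not claim that a standard sampler produces it. A sample too small to contain that mass behaves like a sample from $Q_0$, so Corollary~\ref{cor:test} is only asymptotic. Second, the proof uses the fact that $\A$ tests only gradient fields. It does not apply to the first-order discrepancies of \citet{ngu26}. Third, we do not know whether polynomial examples exist in dimension two or with a quartic potential.

\appendix

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

\subsection{One Correction}

\begin{lemma}\label{lem:step}
Assume $(\mathrm R_m)$. Let $k\ge m$ and $\delta,R>0$, and let $\ell$ be a linear functional on $\mathcal G_{r_{k+1}}$ that vanishes on $\mathcal G_{r_k}$. There is a smooth $f\ge0$, compactly supported in $\{\|x\|>R\}$, such that
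\[
\int w_kf\,dx\le\delta\qquad\text{and}\qquad\int(\A g)f\,dx=\ell(g)\quad\text{for all }g\in\mathcal G_{r_{k+1}} .
\]
\end{lemma}

\begin{proof}
Let $f$ range over the functions that meet every requirement except the last. The functionals $g\mapsto\int(\A g)f\,dx$ form a nonempty convex subset of the dual of the finite-dimensional space $\mathcal G_{r_{k+1}}/\mathcal G_0$. Suppose that $\ell$ is not in this set. By separation there is a nonconstant $g\in\mathcal G_{r_{k+1}}$ with $\int(\A g)f\,dx\le\ell(g)$ for all such $f$. Concentrating $f$ at a point gives
\[
\delta\,\A g(x)\le\ell(g)\,w_k(x)\qquad(\|x\|>R).
\]
By $(\mathrm R_m)$ we have $g\in\mathcal G_{r_k}$, so $\ell(g)=0$. The same inequality now shows that $\A g$ is bounded above. Applying $(\mathrm R_m)$ with $k=m$ shows that $g$ is constant, a contradiction.
\end{proof}

\subsection{All Orders}

Let $\delta'>0$ and put $\mu_m=Q_0$. Suppose that $\mu_k$ is a finite measure with moments of all orders and that $\int\A g\,d\mu_k=0$ for $g\in\mathcal G_{r_k}$. This holds for $k=m$ because $r_m=0$. Lemma~\ref{lem:step}, applied to $\ell(g)=-\int\A g\,d\mu_k$, gives $f_k$ supported in $\{\|x\|>k\}$ with $\int w_kf_k\,dx\le2^{m-k-1}\delta'$. The measure $\mu_{k+1}=\mu_k+f_k\,dx$ then has the same properties with $k+1$ in place of $k$.

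The sum $f=\sum_{k\ge m}f_k$ is locally finite and hence smooth, and $\int w_mf\,dx\le\delta'$. For every $j$ we have $\int w_jf\,dx<\infty$, since $w_j\le w_k$ for $k\ge j$ and the earlier terms have compact support. For any polynomial $g$, the function $\A g$ grows at most polynomially. Therefore
\[
\int\A g\,dQ_0+\int(\A g)f\,dx=\lim_{k\to\infty}\int\A g\,d\mu_k=0,
\]
and so
\begin{equation}\label{eq:Qprime}
Q'=\frac{Q_0+f\,dx}{1+\int f\,dx}\in\Z(P).
\end{equation}
Write $y(Q)$ for the vector of moments of $Q$ of orders $1,\dots,m$. Then $y(Q')\to y(Q_0)$ as $\delta'\to0$.

\subsection{Exact Moments}

Let $\mathcal C$ be the convex set of vectors $y(Q)$ for which $Q\in\Z(P)$ has a smooth density. Applying \eqref{eq:Qprime} to narrow Gaussians shows that the closure of $\mathcal C$ contains the moment vector of every point mass.

Suppose that $y(Q_0)$ is not interior to $\mathcal C$. Separation then gives a nonconstant $\pi\in\mathcal G_m$ with $\pi(x)\ge\E_{Q_0}[\pi]$ for all $x$. So $\pi$ is constant $Q_0$-almost surely, which is impossible because $Q_0$ has a density. Hence $y(Q_0)$ is interior to $\mathcal C$.

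Put $t=\delta/2$. For sufficiently small $\delta'\le\delta/2$, the vector $\{y(Q_0)-(1-t)y(Q')\}/t$ lies in $\mathcal C$. Write it as $y(Q'')$, where $Q''\in\Z(P)$ has a smooth density. Then $Q=(1-t)Q'+tQ''$ belongs to $\Z(P)$ and $y(Q)=y(Q_0)$. The coefficient of $Q_0$ in $Q$ lies between $(1-t)/(1+\delta')\ge1-\delta$ and $1-t$, and the remainder has a smooth density. \qed

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

Fix an integer $k\ge m$ and a nonzero polynomial $g$ with
\begin{equation}\label{eq:hyp}
\A g\le Cw_k .
\end{equation}

\subsection{Reduced Polynomials and Weights}

Let $v=e_1+e_2-2e_3$, so that $\partial_vB=0$ and $F_*(v)\ne0$. Call a polynomial \emph{reduced} if its degree in the direction $v$ is less than $D$, that is, if $\partial_v^D$ annihilates it. Homogeneous parts of a reduced polynomial are reduced, and so is its product with $B$.

Call $\theta$ \emph{regular} if it lies in exactly one wall and $B(\theta)>0$. Regular points are dense in each wall. At such a point, $\nabla F_*(\theta)$ is a nonzero normal to the wall. A polynomial that vanishes at all regular points vanishes on every wall, so it is divisible by $F_*$. Since $F_*$ has degree $D$ in the direction $v$,
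\begin{equation}\label{eq:zero}
\text{a reduced polynomial that vanishes at all regular points is zero.}
\end{equation}

We treat the two valleys together by letting
\[
(G,\sigma)=(F,1)\qquad\text{or}\qquad(G,\sigma)=(F-B,2).
\]
In both cases $G$ has leading form $F_*$. Introduce a variable $u$ that stands for $G(x)$, and give the monomial $x^\beta u^j$ the weight $|\beta|-\sigma j$. For $f\in\R[x,u]$, let $\wt f$ be the largest weight of its monomials, with $\wt0=\deg0=-\infty$. Let $[f]_w$ be its part of weight $w$. We call $f$ reduced if $\partial_v^Df=0$. On $\R[x,u]$, the symbol $\nabla$ acts on $x$ only.

Take linear coordinates with $v$ as one axis. The polynomial $G-u$ has weight $D$, and it has degree $D$ and a constant leading coefficient in that coordinate. Long division therefore gives
\begin{equation}\label{eq:div}
f=\bar f+(G-u)\chi,\qquad\bar f\text{ reduced},\qquad\wt\chi\le\wt f-D,
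\end{equation}
and $\bar f$ is unique. In particular, there is a unique reduced $\hat g(x,u)=\sum_jg_j(x)u^j$ with $g(x)=\hat g(x,G(x))$.

Weights measure size inside the valley. Let $\theta$ be regular and let $t\in\R$. As $R\to\infty$, the functions $R^{-D}G(R\,\cdot)$ converge locally uniformly to $F_*$, which changes sign across the wall at $\theta$. By the intermediate value theorem, for large $R$ there are points $x_R$ with $x_R/R\to\theta$ and $G(x_R)=tR^{-\sigma}$. Evaluating monomials at these points gives
\begin{equation}\label{eq:lim}
R^{-w}f(x_R,G(x_R))\to[f]_w(\theta,t)\qquad\text{whenever }\wt f\le w .
\end{equation}
Finally, applying \eqref{eq:zero} to the coefficients of the powers of $u$ shows that
\begin{equation}\label{eq:nonzero}
\text{if $f\ne0$ is reduced, then }[f]_{\wt f}(\theta,\cdot)\not\equiv0\text{ for some regular }\theta .
\end{equation}

\subsection{One Valley}

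\begin{lemma}\label{lem:valley}
For both choices of $(G,\sigma)$, we have $\deg g_j\le k-m+\sigma j$ for all $j$.
\end{lemma}

\begin{proof}
Put
\[
a=\deg g_0,\qquad b=\wt\partial_u\hat g,\qquad\gamma=\max\{a-1,\ b+D-1\}.
\]
Since $\wt(\hat g-g_0)=b-\sigma$, we have $\wt\hat g\le\gamma+1$. The lemma asserts that $\wt\hat g\le k-m$, so it suffices to show that $\gamma<k-m$. Suppose instead that $\gamma\ge k-m$. Then $\gamma\ge0$ and
\[
\kappa:=\gamma+m+1>k .
\]

Expanding $W(\cdot,B)$ about $0$ or about $B$ gives $U(x)=\hat U(x,G(x))$, where
\[
\hat U=V+\tfrac12Su^2+Tu^3+\tfrac\varepsilon4u^4 .
\]
Here $V,S,T$ are polynomials in $x$. We have $S=\varepsilon B$ in the first valley and $S=\varepsilon B(B-1)$ in the second, and $\deg T\le2$. In both valleys $V$ has leading form $\varepsilon\omega^{m/2+1}$, because $\deg U_0$ and $\deg W(B,B)=8$ are less than $m+2$. Consequently
\[
\wt\partial_u\hat U=\sigma,\quad[\partial_u\hat U]_\sigma=\varepsilon B^\sigma u,\qquad
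\wt\nabla\hat U=m+1,\quad[\nabla\hat U]_{m+1}=\varepsilon\nabla(\omega^{m/2+1}).
\]

Define
\[
\Gamma=\nabla\hat g+(\partial_u\hat g)\nabla G,\qquad\psi=\nabla G\cdot\Gamma .
\]
At $u=G(x)$ these equal $\nabla g$ and $\nabla G\cdot\nabla g$. Their weights are at most $\gamma$ and $\gamma+D-1$. By the chain rule, at $u=G(x)$,
\[
\A g=\partial_u\psi-(\partial_u\hat U)\psi-\nabla\hat U\cdot\Gamma+\nabla\cdot\Gamma .
\]
Write $\psi=\bar\psi+(G-u)\chi$ as in \eqref{eq:div}, so that $\wt\chi\le\gamma-1$. At $u=G(x)$ we have $\psi=\bar\psi$ and $\partial_u\psi=\partial_u\bar\psi-\chi$. Hence, at $u=G(x)$,
\begin{equation}\label{eq:Ag}
\A g=\partial_u\bar\psi-(\partial_u\hat U)\bar\psi-\nabla\hat U\cdot\Gamma+\rho,
\end{equation}
where $\rho=\nabla\cdot\Gamma-\chi$ has weight at most $\gamma-1$ and $\nabla\hat U\cdot\Gamma$ has weight at most $\kappa$.

\medskip\noindent\emph{Step 1: the normal derivative is small.} We claim that
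\begin{equation}\label{eq:psi}
\wt\bar\psi\le\kappa-\sigma\le\gamma+m .
\end{equation}
Otherwise $w=\wt\bar\psi+\sigma>\kappa$. By \eqref{eq:nonzero}, the polynomial $\varphi=[\bar\psi]_{w-\sigma}(\theta,\cdot)$ is nonzero for some regular $\theta$. Put $s=\varepsilon B(\theta)^\sigma>0$. Since $w>k$, equations \eqref{eq:hyp}, \eqref{eq:lim} and \eqref{eq:Ag} give
\[
\varphi'(t)-st\varphi(t)\le0\qquad\text{for all }t\in\R .
\]
So $\varphi(t)e^{-st^2/2}$ is nonincreasing and tends to zero at both ends of the line. This forces $\varphi=0$, a contradiction.

\medskip\noindent\emph{Step 2: the leading gradient is tangential.} Let $h$ be the homogeneous part of $g_0$ of degree $\gamma+1$. Since $\wt\nabla(\hat g-g_0)<\gamma$,
\[
[\Gamma]_\gamma=\nabla h+[\partial_u\hat g]_{\gamma-D+1}\nabla F_* .
\]
The polynomials $\psi$ and $\bar\psi$ agree at $u=G(x)$, and $\wt\bar\psi<\gamma+D-1$ by \eqref{eq:psi}. Applying \eqref{eq:lim} to both with $w=\gamma+D-1$ gives
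\[
\nabla F_*(\theta)\cdot[\Gamma]_\gamma(\theta,t)=0\qquad\text{for all regular $\theta$ and all $t$.}
\]
If $h=0$, then $a-1<\gamma$, so $b=\gamma-D+1$. The last two displays then give $[\partial_u\hat g]_b(\theta,\cdot)\equiv0$ at every regular $\theta$. This contradicts \eqref{eq:nonzero}, because $\partial_u\hat g$ is reduced.

Thus $h\ne0$ and $a=\gamma+1\ge1$. The same two displays show that $[\Gamma]_\gamma(\theta,t)$ is the orthogonal projection of $\nabla h(\theta)$ onto the wall containing $\theta$.

\medskip\noindent\emph{Step 3: $h$ decreases along the drift in each wall.} We use the solvability argument familiar from averaging \citep{pav08}. Let $\theta$ be a regular point of the wall $\Pi$, and put $s=\varepsilon B(\theta)^\sigma$ and $\varphi=[\bar\psi]_{\kappa-\sigma}(\theta,\cdot)$. The projection of $\nabla\omega(\theta)$ onto $\Pi$ is $2M_\Pi\theta$. Apply \eqref{eq:lim} to \eqref{eq:Ag} with $w=\kappa>k$. By Step~2 and \eqref{eq:hyp},
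\[
\varphi'(t)-st\varphi(t)-\varepsilon(m+2)\,\omega(\theta)^{m/2}\,M_\Pi\theta\cdot\nabla h(\theta)\le0\qquad\text{for all }t .
\]
Integration against $e^{-st^2/2}$ removes the first two terms. By continuity,
\begin{equation}\label{eq:mono}
M_\Pi\theta\cdot\nabla h(\theta)\ge0\qquad\text{for every wall $\Pi$ and every }\theta\in\Pi .
\end{equation}

\medskip\noindent\emph{Step 4: $h(e_3)=0$.} Let $f=g_0+g_1G$. Since $\deg g_1\le b\le a-D$, we have $\deg f\le a$. Since $F_*(e_3)=0$, the coefficient of $z^a$ in $f(ze_3)$ is $h(e_3)$.

The difference $g-f$ is divisible by $G^2$. Hence $\nabla G\cdot\nabla f\equiv\nabla G\cdot\nabla g\equiv\bar\psi(\cdot,0)$ modulo $G$. By \eqref{eq:psi}, $\deg\bar\psi(\cdot,0)\le a+m-1$, while $\deg(\nabla G\cdot\nabla f)\le a+D-2$. Thus
\[
\nabla G\cdot\nabla f=\bar\psi(\cdot,0)+G\xi,\qquad\deg\xi\le a-2 .
\]
Because $\deg(G-F)\le2$, this can be rewritten as
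\[
\nabla F\cdot\nabla f=Y+F\xi,\qquad Y=\bar\psi(\cdot,0)+(G-F)\xi-\nabla(G-F)\cdot\nabla f,\qquad\deg Y\le a+m-1 .
\]
Recall that $F=HK$ and note that $K(ze_3)=z^m$. Near $ze_3$ with $z>0$, we may therefore divide by $K$ to get
\begin{equation}\label{eq:H}
\nabla H\cdot\nabla f=Y/K+H\zeta
\end{equation}
for a smooth function $\zeta$.

We apply to \eqref{eq:H} the functional
\[
\Lambda_z\phi=\big(z\,\partial_1^2\phi-z\,\partial_2^2\phi+2\,\partial_1\partial_2\phi\big)(ze_3).
\]
The function $H$ and its gradient vanish at $ze_3$, and $\Lambda_zH=2z+2z-4z=0$. So $\Lambda_z(H\zeta)=0$. The function $Y/K$ is a finite sum of homogeneous functions of degree at most $a-1$, each smooth near $e_3$. So $\Lambda_z(Y/K)=O(z^{a-2})$ as $z\to\infty$. The left side of \eqref{eq:H} is
\[
\phi=2(x_1-x_2x_3)\,\partial_1f-2(x_2+x_1x_3)\,\partial_2f-2x_1x_2\,\partial_3f .
\]
Writing subscripts for the derivatives of $f$ at $ze_3$, we find at that point
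\[
\partial_1^2\phi=4f_{11}-4zf_{12},\qquad\partial_2^2\phi=-4f_{22}-4zf_{12},\qquad\partial_1\partial_2\phi=-2z(f_{11}+f_{22})-2f_3 .
\]
The second derivatives of $f$ cancel in $\Lambda_z\phi$, leaving $\Lambda_z\phi=-4f_3$. Hence $\partial_3f(ze_3)=O(z^{a-2})$. But $\partial_3f(ze_3)=a\,h(e_3)z^{a-1}+O(z^{a-2})$ and $a\ge1$, so $h(e_3)=0$.

\medskip\noindent\emph{Step 5: $h=0$.} By \eqref{eq:mono}, the function $t\mapsto h(e^{-tM_\Pi}\theta_\Pi)$ is nonincreasing, and it tends to $h(0)=0$. If $h(\theta_\Pi)=0$, it therefore vanishes for all $t\ge0$, and admissibility gives $h=0$ on $\Pi$.

By Step~4 this applies to the walls $\{x_1=0\}$ and $\{x_2=0\}$. The first of these contains $e_2$, so $h(e_2)=0$, and the argument applies to all the other walls. Since $h$ is reduced, \eqref{eq:zero} gives $h=0$. This contradicts Step~2.
\end{proof}

\subsection{Both Valleys}

Let $\hat g(x,u)=\sum_{j=0}^Lg_j(x)u^j$, with $g_L\ne0$, be the reduced representative of $g$ for $G=F$. Multiplication by $B$ preserves reduced polynomials. So $\hat g(x,B+u)=\sum_{j=0}^L\tilde g_j(x)u^j$ is the reduced representative for $G=F-B$. Lemma~\ref{lem:valley} gives
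\[
\deg g_j\le k-m+j,\qquad\deg\tilde g_j\le k-m+2j .
\]

Put $i_1=\lceil3L/7\rceil$ and $i_0=L+1-i_1$, so that $i_0-1\le4L/7$ and $i_1-1\le3L/7$. Fix $x$ with $B(x)\ne0$ and consider the rational function
\[
u\mapsto\frac{\hat g(x,u)}{u^{i_0}(u-B)^{i_1}} .
\]
It equals $g_L/u+O(u^{-2})$ at infinity, so its residues at $0$ and $B$ sum to $g_L$. These residues are $\sum_{j<i_0}c_jg_jB^{j-L}$ and $\sum_{j<i_1}\tilde c_j\tilde g_jB^{j-L}$, where $c_j$ and $\tilde c_j$ are signed binomial coefficients. We obtain the polynomial identity
\[
B^Lg_L=\sum_{j<i_0}c_jB^jg_j+\sum_{j<i_1}\tilde c_jB^j\tilde g_j .
\]
Comparing degrees gives
\[
2L\le k-m+\max\{3(i_0-1),\,4(i_1-1)\}\le k-m+\tfrac{12}7L ,
\]
so $L\le\frac72(k-m)$. Finally $g=\sum_jg_jF^j$ and $m\ge8$, so
\[
\deg g\le k-m+(D+1)L\le\big(\tfrac72m+15\big)(k-m)\le(4m+12)(k-m).
\]
This proves Proposition~\ref{prop:rigid}. \qed

\section{Proof of Proposition~\ref{prop:positive}}\label{app:positive}

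Suppose first that $Q$ has an exponential moment. The function
\[
\xi\mapsto\E_Q[\A e^{i\xi\cdot X}]=\E_Q\big[(-\|\xi\|^2-i\xi\cdot\nabla U(X))\,e^{i\xi\cdot X}\big]
\]
is real analytic on $\R^d$. Its derivatives at zero are multiples of $\E_Q[\A x^\beta]=0$, so it vanishes identically. It is the Fourier transform of $\Delta Q+\nabla\cdot(Q\nabla U)$, and this distribution is therefore zero.

It remains to use uniqueness for this stationary equation, which is classical \citep[see][Chapter~4]{bog15}. We include the short argument. By elliptic regularity, $Q$ has a density $fp$, where $f\ge0$ is smooth and $\nabla\cdot(p\nabla f)=0$. Multiply this equation by $\chi^2/(1+f)$, with $\chi$ smooth and compactly supported. Integration by parts and the Cauchy--Schwarz inequality give
\[
\int\chi^2\frac{\|\nabla f\|^2}{(1+f)^2}\,dP\le4\int\|\nabla\chi\|^2\,dP .
\]
Letting $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$ shows that $f$ is constant. Hence $Q=P$.

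Now assume the second condition. For $j\ge1$,
\[
\A\|x\|^{2j}=2j\|x\|^{2j-2}\,(2j+d-2-x\cdot\nabla U).
\]
Taking expectations under $Q$ gives $c\,\E_Q\|X\|^{2j-1}\le(2j+d+C)\,\E_Q\|X\|^{2j-2}$. By H\"older's inequality,
\[
\big(\E_Q\|X\|^{2j-1}\big)^{1/(2j-1)}\le(2j+d+C)/c .
\]
So $Q$ has an exponential moment, and the first case applies.

If $U$ is convex and $e^{-U}$ is integrable, then $U$ grows at least linearly and $x\cdot\nabla U(x)\ge U(x)-U(0)$. If $d=1$ and $U$ is a polynomial, integrability forces a positive even degree and a positive leading coefficient. In both cases the second condition holds. \qed

\end{document}
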